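# Semiparametric Modeling for Longitudinal Data with Nonsmooth Baseline and Covariate Means: Estimation and Variable Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Root-$n$ inference in the partial linear model for irregularly timed longitudinal data usually rests on smoothness of the baseline function or of the covariate mean. We show that with repeated visits both functions may be arbitrary bounded measurable functions. Besides moment and nondegeneracy conditions, we assume that the errors are uncorrelated with the covariates at all times, and that the visit times are independent of both. The pair correlation function of the visit times must have bounded variation and be bounded away from zero near the diagonal. A least-squares type estimator with centered weights is proposed, and is shown to be root-$n$ consistent uniformly over bounded sets of the two functions. If an integral formed from the increments of the centered covariates and the errors diverges, the estimator has the asymptotic representation that Fan and Li obtained in the smooth case, and its SCAD-penalized version has the oracle property. In a Gaussian family with two visits per subject, this integral condition is also necessary: when it fails, no estimator has that limit law for all continuous baseline and mean functions.

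KEY WORDS: Cross-fitting; Oracle property; Partial linear model; Profile least squares; SCAD; Within-subject differences.

## 1 Introduction

In many longitudinal studies each subject is seen a few times, and no two subjects are seen at the same time. A standard model for such data (Zeger and Diggle, 1994) is

$$y(t)=\alpha(t)+\beta^Tx(t)+\varepsilon(t),\qquad 0\le t\le1, \tag{1.1}$$

where $\beta$ is a $d$-vector and $\alpha$ is an unknown baseline function. Write $m(t)=Ex(t)$ and $u(t)=x(t)-m(t)$. The functions $\alpha$ and $m$ absorb all influences that are common to the subjects. On a calendar time scale these include weather, prices and laboratory batches, which need not vary smoothly and may act on the response and the covariates together.

Lin and Ying (2001) left $\alpha$ arbitrary, but their method uses the covariates of all subjects under follow-up at every visit time. Fan and Li (2004) avoided this by profile least squares. They proved asymptotic normality (their Theorem 2.1) and an oracle property (their Theorem 3.2). Their argument uses the second-order bias of a local linear smoother, and hence two derivatives of $\alpha$ and $m$. Efficiency was later improved, again under smoothness, by Wang, Carroll and Lin (2005), Fan, Huang and Li (2007), Cheng, Zhou and Huang (2014) and Cheng, Honda and Li (2016).

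Other work weakens the smoothness requirement without removing it. For clustered data, Emmenegger and Bühlmann (2023) and Young and Shah (2024) allow general learners, provided that the product of the two estimation errors is $o_P(n^{-1/2})$. For independent observations, it suffices that the Hölder exponents of $\alpha$ and $m$ sum to more than $1/2$ (Donald and Newey, 1994; Robins *et al.*, 2008; Newey and Robins, 2018). The recent rates of Gu *et al.* (2026) and Gu (2026) still contain approximation errors, and Hu and Simchi-Levi (2026) proved that their product is part of the minimax error. Without any smoothness, root-$n$ estimation from independent observations is impossible (Ritov and Bickel, 1990).

In this paper we show that longitudinal data can escape this restriction. Suppose that the visit times are independent of the subject's processes, that their pair correlation function has bounded variation and is bounded away from zero near the diagonal, and that $x(s)$ and $\varepsilon(t)$ are uncorrelated for all $s,t$. Under moment and nondegeneracy conditions, we construct one estimator that is root-$n$ consistent for **all** bounded measurable $\alpha$ and $m$. Under an integral condition on the increments of $u$ and $\varepsilon$, it satisfies the full conclusion of Fan and Li's Theorem 2.1, with no increase in variance. The condition allows Brownian fluctuations of the covariates together with measurement error in the response. We prove that it is necessary in a Gaussian family.

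The assumptions on the visits and on $\mathrm{cov}\{x(s),\varepsilon(t)\}$ are the price of the result. They exclude covariate-dependent visits, and they ask for more than a marginal mean model does.

Several ingredients have precedents. Other measurements on the same subject serve as instruments in panel models with measurement error (Griliches and Hausman, 1986). Diagonal terms are discarded in jackknife instrumental variables (Angrist, Imbens and Krueger, 1999) and in covariance smoothing (Yao, Müller and Wang, 2005). We estimate different nuisance functions on different folds, as in Newey and Robins (2018), and select weights by an empirical second-moment criterion, in the spirit of Young and Shah (2024). The lower bound perturbs both nuisance functions by a common random function, as in Robins *et al.* (2009).

Section 2 constructs the estimator and gives its properties. Section 3 treats variable selection. All proofs are in the Appendix.

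## 2 Estimation of Parametric Component

We observe $n$ independent and identically distributed subjects. A generic subject has a random set $T=\{t_1,\dots,t_J\}$ of distinct visit times, and $x_j=x(t_j)$ and $y_j$ are recorded at these times only. Let $X$ and $U$ be the $J\times d$ matrices with rows $x_j^T$ and $u_j^T=u(t_j)^T$. Let $y$ and $\varepsilon$ be the vectors of responses and errors. We write $\varepsilon_j=\zeta(t_j)+e_j$, where $\zeta$ is a process and $e_j$ is a measurement error, possibly zero.

Denote by $f_q$ the $q$th factorial moment density of $T$. Thus the expected sum of $g(t_{j_1},\dots,t_{j_q})$ over distinct indices is $\int gf_q$. Put $f=f_1$ and $d\nu=f\,dt$. The pair correlation function is $\rho(s,t)=f_2(s,t)/\{f(s)f(t)\}$.

Let $\|g\|_V$ be the supremum norm of $g$ plus its total variation. For a symmetric function of two variables, let $\|g\|_V=\sup_s\|g(s,\cdot)\|_V$.

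### 2.1 Fan and Li's approach

A *weight* is a symmetric $J\times J$ matrix that is a function of $T$. For a working weight $W$, set

$$A=E(U^TWU),\qquad B=E(U^TW\varepsilon)^{\otimes2},$$

where $a^{\otimes 2}=aa^T$. Fan and Li smooth $y$ and $x$ against time and apply weighted least squares to the residuals, with $W=\mathrm{diag}\{w(t_j)\}$. Their conclusion can be written as

$$\sqrt n(\hat\beta-\beta)=A^{-1}n^{-1/2}\sum_{i=1}^nU_i^TW_i\varepsilon_i+o_P(1)\ \xrightarrow{\mathcal L}\ N(0,A^{-1}BA^{-1}). \tag{2.1}$$

To see where smoothness enters, define for any weight $M$ the functions $w_M$ and $v_M$ by

$$E\sum_jM_{jj}g(t_j)=\int gw_M\,d\nu,\qquad E\sum_{j\ne l}M_{jl}g(t_j,t_l)=\iint gv_M\,d\nu\,d\nu$$

for all bounded $g$. Suppose that smoothing leaves fixed errors $\tilde m$ and $\tilde\alpha$ in the two mean functions. Under condition (C1) below, the weighted score has mean

$$E\sum_{j,l}M_{jl}\{u_j+\tilde m(t_j)\}\{\varepsilon_l+\tilde\alpha(t_l)\}=\int w_M\tilde m\tilde\alpha\,d\nu+\iint v_M(s,t)\tilde m(s)\tilde\alpha(t)\,d\nu(s)d\nu(t). \tag{2.2}$$

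The first term causes the difficulty. When $w_M=1$ and $\tilde m=\tilde\alpha$, it is a squared approximation error, which can decay arbitrarily slowly. In the second term the two errors are integrated over different variables, so their oscillations average out.

### 2.2 Centered weights

Call $M$ *regular of size $R$* if $\sum_{j,l}|M_{jl}|\le RJ^2$, $\|w_M\|_V\le R$ and $\|v_M\|_V\le R$. Its centered version is

$$M^\circ=M-\mathrm{diag}\{w_M(t_j)\}.$$

For $M^\circ$ the first term in (2.2) vanishes. We therefore look for a centered weight that imitates $W$.

For a bounded symmetric function $k(s,t)$, let $L_k$ be the weight defined by

$$a^TL_kb=\sum_{j<l}k(t_j,t_l)(a_j-a_l)(b_j-b_l).$$

Then $v_{L_k}=-k\rho$, and $w_{L_k}$ equals $\kappa_k(t)=\int k(s,t)\rho(s,t)\,d\nu(s)$.

We allow working weights $W=\mathrm{diag}\{w(t_j)\}+W_0$, with $w$ bounded and $W_0$ regular. Fan and Li's case is $W_0=0$. Put $M_k=W_0-L_k$, so that

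$$M_k^\circ-W=\mathrm{diag}\{(\kappa_k-w_W)(t_j)\}-L_k. \tag{2.3}$$

If $\kappa_k\approx w_W$ and $k$ is concentrated near the diagonal, the scores for $M_k^\circ$ and $W$ differ mainly by products of within-subject differences over short time gaps.

### 2.3 The estimator

Divide $[0,1]$ into $K=\lceil n^{3/5}\rceil$ equal bins. Given a weight $M$ and a sample of $N$ subjects, split the sample into three equal folds. For a visit $t_j$ of a subject in fold 3, falling in bin $I$, make the following computations.

1. Subtract from $x_j$ and $y_j$ their averages over the fold 1 visits in $I$. Call the results $\hat x_j$ and $\hat y_j$.
2. Let $\bar M(I)$ be the average of the diagonal entries of $M$ over the fold 2 visits in $I$. Let $\theta(I)$ be the number of fold 2 visits in $I$ divided by the number of fold 1 visits in $I$. Put $\hat M_{jj}=\theta(I)\{M_{jj}-\bar M(I)\}$, and $\hat M_{jl}=M_{jl}$ for $l\ne j$.

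Rotate the folds cyclically, so that these quantities are defined for every subject. With $P_N$ denoting the average over subjects, set

$$\hat H_M=P_N\hat X^T\hat M\hat X,\qquad \hat\beta_M=\hat H_M^{-1}P_N\hat X^T\hat M\hat y,\qquad \hat A=P_N\hat X^TW\hat X .$$

Let $\tilde r=\hat y-\hat X\hat\beta_M$. On each bin, let $\hat\mu$ be the average of $\hat x_j\tilde r_j$ over all visits in that bin. Define

$$\hat\varphi=\hat X^T\hat M\tilde r-\sum_j\hat M_{jj}\hat\mu(t_j),$$

$$\hat V_M=P_N(\hat H_M^{-1}\hat\varphi)^{\otimes2},\qquad \hat Q_M=P_N\big|\hat H_M^{-1}\hat\varphi-\hat A^{-1}\hat X^TW\tilde r\big|^2 .$$

Here $\hat V_M$ is a sandwich formula, and $\hat Q_M$ measures the distance from the influence function in (2.1). Undefined ratios and inverses are set to zero.

It remains to choose $k$. Fix an enumeration of the symmetric, rational-valued step functions on dyadic grids of $[0,1]^2$. Let $\mathcal K_n$ consist of those among the first $\lfloor\log n\rfloor$ that satisfy $\|k\|_V\le\log n$.

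Reserve $n/\log n$ subjects as a pilot sample, rounding sample sizes to multiples of three. Call $k\in\mathcal K_n$ *eligible* if, on the pilot sample, $\hat H_{M_k}$ is invertible and $\|\hat H_{M_k}^{-1}\|\le\log n$. Let $\hat k$ minimize the pilot value of $\hat Q_{M_k}$ over eligible $k$, with $\hat k=0$ if there is none. Finally, compute $\hat\beta=\hat\beta_{M_{\hat k}}$, $\hat V=\hat V_{M_{\hat k}}$ and $\hat A$ from the remaining subjects. These tuning choices serve the asymptotic theory; we do not study their finite sample performance.

### 2.4 Asymptotic result

We impose the following conditions.

**(C1)** The functions $\alpha$ and $m$ are bounded and measurable. The objects $T$, $(u,\zeta)$ and $(e_j)_{j\ge1}$ are mutually independent. The processes $u$ and $\zeta$ are jointly measurable with mean zero, and $E\{u(s)\zeta(t)\}=0$ for all $s,t$. The $e_j$ are i.i.d. with mean zero and variance $\sigma^2\ge0$. The eighth moments of $u(t)$, $\zeta(t)$ and $e_j$ are bounded.

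**(C2)** All moments of $J$ are finite, $f_1,\dots,f_4$ exist and are bounded, and $\inf f>0$. Further, $\|\rho\|_V<\infty$, and $\rho$ is bounded away from zero on some strip $|s-t|\le\delta_0$.

**(C3)** The weight $W$ has the form given in Section 2.2 and is positive semidefinite, and $A$ is positive definite.

An example of (C2) is the censored random effects Poisson process. Given a frailty $\eta$ and a follow-up time $c^*$, let $T$ be Poisson with intensity $\eta\lambda(t)1(t\le c^*)$, and put $G_q(t)=E\{\eta^q1(c^*\ge t)\}$. Then

$$\rho(s,t)=G_2(s\vee t)/\{G_1(s)G_1(t)\}.$$

The functions $G_q$ are monotone. Hence (C2) holds if $\eta$ has all moments, $G_1(1)>0$, and $\lambda$ is bounded away from zero and infinity. Neither $\lambda$ nor the censoring distribution needs to be continuous.

For $0<h<1$, define

$$D(h)=\int_0^{1-h}E\Big[|u(t+h)-u(t)|^2\big\{(\zeta(t+h)-\zeta(t))^2+2\sigma^2\big\}\Big]dt .$$

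With $1/0=\infty$, the integral condition is

$$\int_0^\delta\frac{dh}{D(h)}=\infty\quad\text{for every }\delta\in(0,1). \tag{2.4}$$

It does not involve $\alpha$ or $m$.

**Theorem 2.1** *Assume (C1)–(C3).*

*(i) $\sqrt n(\hat\beta-\beta)=O_P(1)$. If $\sigma>0$, then $\hat V^{-1/2}\sqrt n(\hat\beta-\beta)\xrightarrow{\mathcal L}N(0,\mathbf I)$. For a fixed law of $(T,u,\zeta,e)$ and any $C_0$, both statements hold uniformly over all $\beta$ and all measurable $\alpha,m$ bounded by $C_0$.*

*(ii) If (2.4) also holds, then for every fixed $(\beta,\alpha,m)$ the estimator satisfies (2.1), and $\hat V\to A^{-1}BA^{-1}$ in probability.*

Condition (2.4) holds whenever $D(h)=O\{h\log(1/h)\}$ as $h\to0$. In particular, it holds in each of the following cases.

* $E|u(s)-u(t)|^2\le C|s-t|$ and $E\{\zeta^2(t)\mid u\}\le C$. This includes Brownian, Ornstein–Uhlenbeck and finite-state Markov fluctuations, with any $\sigma$.
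* $\sigma=0$ and $E[\{\zeta(s)-\zeta(t)\}^2\mid u]\le C|s-t|$, as for the errors in Fan and Li's simulations. No continuity of $u$ is then needed.

Since $W$ need not be diagonal, the within-subject correlation can also be exploited.

**Corollary 2.1** *Assume (C1), (2.4) and the Poisson scheme above. Suppose that $\sigma>0$, $E\{\zeta(t)\mid u\}=0$ and $E\{\zeta(s)\zeta(t)\mid u\}=\Gamma(s,t)$, where $\Gamma$ is Lipschitz. Let $\Sigma=\{\Gamma(t_j,t_l)\}+\sigma^2\mathbf I$, and use the correctly specified weight $W=\Sigma^{-1}$. If $E(U^T\Sigma^{-1}U)$ is nonsingular, then*

$$\sqrt n(\hat\beta-\beta)\xrightarrow{\mathcal L}N\big(0,\{E(U^T\Sigma^{-1}U)\}^{-1}\big).$$

In the smooth model that restricts only $E(y\mid X,T)$, the efficient information in direction $a$ is

$$\inf_gE\{Xa-g(T)\}^T\Sigma^{-1}\{Xa-g(T)\},$$

where $g(T)$ has entries $g(t_j)$ (Wang, Carroll and Lin, 2005; Cheng, Zhou and Huang, 2014). Here the infimum is attained at $g=m^Ta$. Thus the variance in Corollary 2.1 equals the efficiency bound of the smooth model.

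### 2.5 Necessity of the integral condition

Consider the following family. Let $d=1$, let $J=1$ or $J=2$ be fixed, and let the visit times be independent and uniform. Let $\zeta=0$, $e_j\sim N(0,1)$ and $W=\mathbf I$. Let $u$ be stationary Gaussian with variance one and a continuous correlation function $\Gamma_u$, where $0\le\Gamma_u(h)<1$ for $0<h\le1$. Assume the independence in (C1). The variance in (2.1) is then $1/J$.

Put $\tau=1$ if $J=1$, and $\tau=E\{1-\Gamma_u^2(|t_1-t_2|)\}^{-1}$ if $J=2$. For $J=2$, conditions (C1)–(C3) hold and $D(h)=4(1-h)\{1-\Gamma_u(h)\}$. In that case $\tau<\infty$ exactly when (2.4) fails.

**Theorem 2.2** *In this family, suppose that $\tau<\infty$. For every sequence of estimators $\tilde\beta_n$, there is a dense set of $(\beta,\alpha,m)$ in $\mathbb R\times C[0,1]\times C[0,1]$ on which*

$$\limsup_{n\to\infty}P\{\sqrt n|\tilde\beta_n-\beta|>z\}\ \ge\ 2\Phi\big(-z\sqrt{J(1-1/\tau)}\big)\quad\text{for all }z>0 .$$

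With two visits, therefore, the limit $N(0,1/2)$ is attainable for all continuous $\alpha$ and $m$ if and only if (2.4) holds. With one visit the right side equals one, so even root-$n$ consistency is impossible, in agreement with Ritov and Bickel (1990).

The family is rich enough to show that (2.4) cannot be relaxed through a weaker concave bound on $D$. Let $\omega$ be continuous, concave and strictly increasing on $[0,1]$, with $\omega(0)=0$. Pólya's criterion says that a continuous even function that equals one at zero, is convex on $[0,\infty)$ and tends to zero is a correlation function. We may thus take $\Gamma_u=1-\omega/\omega(1)$ on $[0,1]$. It follows that, under (C1)–(C3), the bound $D=O(\omega)$ guarantees that (2.1) is attainable if and only if $\int_0^1dh/\omega(h)=\infty$.

## 3 Variable Selection

### 3.1 Penalized least squares

A centered weight need not be positive semidefinite. We therefore penalize a quadratic form around $\hat\beta$, following Wang and Leng (2007):

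$$\mathcal L(b)=\tfrac12(b-\hat\beta)^T\hat A(b-\hat\beta)+\sum_{j=1}^dp_{\lambda_n}(|b_j|). \tag{3.1}$$

Here $p_\lambda$ is the SCAD penalty of Fan and Li (2001), with a fixed $a>2$. It is nondecreasing, equals $\lambda t$ for $t\le\lambda$, and equals $(a+1)\lambda^2/2$ for $t\ge a\lambda$.

### 3.2 Sampling properties

Write $\beta=(\beta_1^T,\beta_2^T)^T$, where all entries of $\beta_1$ are nonzero and $\beta_2=0$. Let $A_{11}$ and $B_{11}$ be the corresponding blocks of $A$ and $B$.

**Theorem 3.1 (Oracle property)** *Assume (C1)–(C3), and fix $(\beta,\alpha,m)$. Let $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$, and let $\check\beta$ be any global minimizer of (3.1).*

*(i) $\check\beta$ is root-$n$ consistent, and $P(\check\beta_2=0)\to1$.*

*(ii) If (2.4) holds, then $\sqrt n(\check\beta_1-\beta_1)\xrightarrow{\mathcal L}N(0,A_{11}^{-1}B_{11}A_{11}^{-1})$.*

This is the conclusion of Fan and Li's Theorem 3.2 for the SCAD penalty, now for bounded measurable $\alpha$ and $m$.

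## Appendix

### A.1 Proof of Theorem 2.1

Constants $C$ depend only on $C_0$, $W$ and the law of $(T,u,\zeta,e)$. We write $\lesssim$ for inequality up to a factor $C(\log n)^C$. In Lemmas A.1 and A.2, $n/(2\log n)\le N\le n$ and $M$ is regular of size $C\log n$. Since $\|gh\|_V\le\|g\|_V\|h\|_V$, this covers every $M_k$ with $k\in\mathcal K_n$.

A random quantity $\xi$ is *negligible* if $P(|\xi|>n^{-c})\le n^{-c}$ for some $c>0$ and all large $n$, uniformly in $M$, $N$ and the parameters in part (i). Markov's inequality and the union bound give the following rules.

* A sum or maximum of $O(\log n)$ negligible quantities is negligible.
* The product of a negligible quantity and any $\xi$ with $E|\xi|\lesssim1$ is negligible.
* A quantity whose conditional second moment is negligible is itself negligible.

Each bin satisfies $1/(CK)\le\nu(I)\le C/K$. Let $\Pi g$ be the step function of $\nu$-averages of $g$ over the bins, and let $g^\perp=g-\Pi g$. Bounding $|g^\perp|$ by the oscillation of $g$ on each bin gives

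$$\int|g^\perp|\,d\nu\le C\|g\|_V/K,\qquad\Big|\int gh^\perp d\nu\Big|=\Big|\int g^\perp h\,d\nu\Big|\le C\|g\|_V\|h\|_\infty/K. \tag{A.1}$$

We also have

$$E\Big\{\sum_jg(t_j)\Big\}^2\le C\int g^2,\qquad E\Big\{\sum_{j\ne l}g(t_j,t_l)\Big\}^2\le C\iint g^2 . \tag{A.2}$$

To see this, expand the squares into sums over at most four distinct indices. Then use the boundedness of $f_1,\dots,f_4$ and the Cauchy–Schwarz inequality.

**Lemma A.1** *Let $\xi_j$ be marks attached to the visits of a subject, with $E(\sum_j|\xi_j|)^4\lesssim1$. For the average $P_g$ over fold $g$, and the bins $I_1,\dots,I_K$ in order, put*

$$\Delta_g^\xi(I)=(P_g-E)\sum_j\xi_j1(t_j\in I),$$

$$\Delta_*^\xi=\max_p\Big|\sum_{q\le p}\Delta_g^\xi(I_q)\Big|,\qquad s_\xi^2=n\sum_I|\Delta_g^\xi(I)|^2 .$$

*Then $K\max_I|\Delta^\xi_g(I)|$ and $K^{1/2}\Delta_*^\xi$ are negligible, and $Es_\xi^2\lesssim1$.*

*Proof.* Let $Y_I=\sum_j\xi_j1(t_j\in I)$. Then $\sum_IE|Y_I|^q\lesssim1$ for $q=2,4$. The case $q=2$ gives the last assertion.

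Since $P(Y_I\ne0)\le\nu(I)$, we have $(E|Y_I|^2)^2\le CE|Y_I|^4/K$. The fourth moment formula for an average therefore yields

$$\sum_IE|\Delta_g^\xi(I)|^4\lesssim\sum_I\big\{n^{-2}(E|Y_I|^2)^2+n^{-3}E|Y_I|^4\big\}\lesssim(Kn^2)^{-1}.$$

Each of the $K$ partial sums has fourth moment $\lesssim n^{-2}$. Hence both quantities in the first assertion have fourth moments $\lesssim K^3/n^2\lesssim n^{-1/5}$. ∎

Put $z_j=u_j+m^\perp(t_j)$, $r_j=\varepsilon_j+\alpha^\perp(t_j)$ and $\mu=m^\perp\alpha^\perp$. Let $Z$ have rows $z_j^T$, and define

$$H_M=E(U^TM^\circ U),\qquad A_n=E(Z^TWZ),\qquad\varphi_M=Z^TM^\circ r-\sum_jM^\circ_{jj}\Pi\mu(t_j),$$

$$Q_n(M)=E\big|H_M^{-1}\varphi_M-A_n^{-1}Z^TWr\big|^2 .$$

Since $W$ is positive semidefinite and $E(U\mid T)=0$, we have $A_n\succeq A$. The calculation in (2.2), together with (A.1), gives

$$|E\varphi_M|+\|E(Z^TM^\circ Z)-H_M\|\lesssim1/K. \tag{A.3}$$

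**Lemma A.2** *The differences $\hat H_M-H_M$ and $\hat A-A_n$ are negligible. If $\|H_M^{-1}\|\le2\log n$, then so are*

$$\sqrt n\{\hat\beta_M-\beta-H_M^{-1}(P_N-E)\varphi_M\},\qquad\hat V_M-\mathrm{cov}(H_M^{-1}\varphi_M),\qquad\hat Q_M-Q_n(M).$$

*Proof.* **Step 1: plug-in errors.** Fix one rotation, and let $\hat\nu_g(I)=P_g\sum_j1(t_j\in I)$. By Lemma A.1, $\max_I|\hat\nu_g(I)/\nu(I)-1|$ is negligible. We work on the event that it is at most $1/2$ for $g=1,2$. For a subject in fold 3,

$$\hat x_j=z_j-a(t_j),\qquad\hat y_j-\beta^T\hat x_j=r_j-b(t_j),\qquad\hat M_{jj}=\theta(t_j)\{M_{jj}-\Pi w_M(t_j)\}-\ell(t_j),$$

where, bin by bin,

$$a=\Delta_1^z/\hat\nu_1,\qquad b=\Delta_1^r/\hat\nu_1,\qquad\theta=\hat\nu_2/\hat\nu_1,\qquad\ell=\Delta_2^M/\hat\nu_1 .$$

The superscript $M$ refers to the marks $M_{jj}-\Pi w_M(t_j)$. These marks, like $z_j$ and $r_j$, have expected sum zero in every bin. By Lemma A.1, the supremum norms of $a$, $b$, $\theta-1$ and $\ell$ are negligible.

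Let $\chi_j=1+|z_j|^2+r_j^2$, $\Xi=J^2\sum_j\chi_j$ and $\Lambda=\sum_j|w_M^\perp(t_j)|\chi_j$. Then $E\Xi^4\le C$. Conditioning on $T$ and using (A.1) and (A.2) gives $E\Lambda^2\lesssim1/K$.

Write $\hat\psi=\hat X^T\hat M(\hat y-\hat X\beta)$ and $\psi=Z^TM^\circ r$. Since

$$\hat M_{jj}-M^\circ_{jj}=w_M^\perp(t_j)+\{\theta(t_j)-1\}\{M_{jj}-\Pi w_M(t_j)\}-\ell(t_j),$$

we obtain

$$|\hat\psi-\psi|+\|\hat X^T\hat M\hat X-Z^TM^\circ Z\|+\|\hat X^TW\hat X-Z^TWZ\|\le C\Lambda+\delta_n\Xi, \tag{A.4}$$

where $\delta_n$ is negligible and depends only on folds 1 and 2. Averaging, and using (A.3) and Chebyshev's inequality, proves the first assertion.

Let $E'$ denote expectation over a new subject, given folds 1 and 2. By (A.4), $E'|\hat\psi-\psi|^2$ is negligible. Hence

$$\sqrt n\{P_3\hat\psi-E'\hat\psi-(P_3-E)\psi\}\quad\text{is negligible.} \tag{A.5}$$

With $\tilde m=m^\perp-a$ and $\tilde\alpha=\alpha^\perp-b$, formula (2.2) gives

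$$E'\hat\psi=\iint v_M(s,t)\tilde m(s)\tilde\alpha(t)\,d\nu\,d\nu+\int\theta w_M^\perp\tilde m\tilde\alpha\,d\nu-\int\ell\,\tilde m\tilde\alpha\,d\nu . \tag{A.6}$$

**Step 2: the first two terms of (A.6).** We show that $\sqrt n$ times each is negligible. Since $\sqrt n/K\le n^{-1/10}$, inequality (A.1) settles the second term. It also settles every part of the first term that contains $m^\perp$ or $\alpha^\perp$.

The remaining part is $\iint v_M(s,t)a(s)b(t)\,d\nu\,d\nu$. Fix $t$, and let $\bar v_I$ be the $\nu$-average of $v_M(\cdot,t)$ over $I$. Then

$$\int v_M(s,t)a(s)\,d\nu(s)=\sum_I\bar v_I\Delta_1^z(I)+\sum_I\bar v_I\Delta_1^z(I)\frac{\nu(I)-\hat\nu_1(I)}{\hat\nu_1(I)} .$$

Averaging over consecutive bins does not increase total variation. Summation by parts thus bounds the first sum by $\|v_M\|_V\Delta_*^z$.

By the Cauchy–Schwarz inequality, the second sum is $\lesssim Ks_zs_1/n$, where $s_1$ corresponds to the marks $\xi_j=1$. Likewise, $\int|b|\,d\nu\le2(K/n)^{1/2}s_r$. Therefore

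$$\sqrt n\,\Big|\iint v_M(s,t)a(s)b(t)\,d\nu\,d\nu\Big|\lesssim s_r\big\{K^{1/2}\Delta_*^z+K^{3/2}n^{-1}s_zs_1\big\}.$$

This is negligible by Lemma A.1, because $K^{3/2}/n\le Cn^{-1/10}$.

**Step 3: the last term of (A.6).** Let $\gamma$ be the step function with values $\int_I\tilde m\tilde\alpha\,d\nu/\hat\nu_1(I)$. It depends only on fold 1, and $\|\gamma-\Pi\mu\|_\infty$ is negligible. By the definition of $\ell$,

$$\int\ell\,\tilde m\tilde\alpha\,d\nu=P_2\sum_j\{M_{jj}-\Pi w_M(t_j)\}\gamma(t_j).$$

Given fold 1, the sum over $j$ has mean zero, and so does $\sum_jM_{jj}^\circ\Pi\mu(t_j)$. Their difference is

$$\sum_j\{M_{jj}-\Pi w_M(t_j)\}(\gamma-\Pi\mu)(t_j)+\sum_jw_M^\perp(t_j)\Pi\mu(t_j),$$

whose conditional second moment is negligible. Together with (A.5) and Step 2, this shows that

$$\sqrt n\Big\{P_3\hat\psi-(P_3-E)\psi+(P_2-E)\sum_jM^\circ_{jj}\Pi\mu(t_j)\Big\}$$

is negligible. Averaging over the three rotations, $\sqrt n\{P_N\hat\psi-(P_N-E)\varphi_M\}$ is negligible.

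Now $\hat\beta_M-\beta=\hat H_M^{-1}P_N\hat\psi$, and $\hat H_M^{-1}-H_M^{-1}$ is negligible when $\|H_M^{-1}\|\le2\log n$. The expansion of $\hat\beta_M$ follows.

**Step 4: second moments.** By Step 3, $\hat\beta_M-\beta$ is negligible. Hence, for a new negligible $\delta_n$ and all visits,

$$|\tilde r_j-r_j|\le\delta_n(1+|z_j|),\qquad|\hat x_j\tilde r_j-z_jr_j|\le\delta_n\chi_j .$$

Note that $E(z_jr_j\mid T)=\mu(t_j)$ and $E(\chi_j\mid T)\le C$. Lemma A.1, applied to the marks $z_jr_j$ and $\chi_j$, then shows that $\|\hat\mu-\Pi\mu\|_\infty$ is negligible. As in (A.4), after enlarging $\delta_n$,

$$|\hat\varphi-\varphi_M|+|\hat X^TW\tilde r-Z^TWr|\le C\Lambda+\delta_n\Xi .$$

The right side has a negligible empirical mean square. Finally, $\varphi_M$ and $Z^TWr$ have fourth moments $\lesssim1$, so their empirical second moments and cross moments differ negligibly from the population values. This proves the assertions on $\hat V_M$ and $\hat Q_M$. ∎

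**Lemma A.3** *There is a sequence of functions $k$ from the enumeration along which $H_{M_k}\to A$. Under (2.4), it can be chosen so that also $E|U^T(M_k^\circ-W)\varepsilon|^2\to0$.*

*Proof.* Let

$$G(s,t)=E\big[|u(s)-u(t)|^2\{(\zeta(s)-\zeta(t))^2+2\sigma^2\}\big],$$

which is bounded. Let $k$ be bounded and symmetric. By (2.3), (A.2) and Minkowski's inequality given $T$,

$$\|H_{M_k}-A\|\le C\|\kappa_k-w_W\|_2+C\iint|k(s,t)|\,E|u(s)-u(t)|^2\,ds\,dt, \tag{A.7}$$

$$E|U^T(M_k^\circ-W)\varepsilon|^2\le C\|\kappa_k-w_W\|_2^2+C\iint k^2G\,ds\,dt. \tag{A.8}$$

The same estimates apply to $M_k^\circ-M_{k'}^\circ=\mathrm{diag}\{\kappa_{k-k'}(t_j)\}-L_{k-k'}$. They show that $H_{M_k}$ and $U^TM_k^\circ\varepsilon$ are continuous in $k\in L^2([0,1]^2)$, the latter in mean square. The enumeration is dense among symmetric functions. It therefore suffices to find bounded symmetric measurable functions $k$ with the stated properties.

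Let $p=w_Wf$, which is bounded. For $\delta<\min(\delta_0,1/2)$ and a bounded probability density $g$ on $(0,\delta)$, put

$$k(s,t)=g(|s-t|)\frac{p(s)+p(t)}{4f_2(s,t)}\quad\text{for }0<|s-t|<\delta,$$

and $k=0$ elsewhere. By (C2), $|k(s,t)|\le Cg(|s-t|)$. We have $|\kappa_kf|\le\|p\|_\infty$ everywhere, and for $\delta\le t\le1-\delta$,

$$\kappa_k(t)f(t)-p(t)=\tfrac14\int_0^\delta g(h)\{p(t+h)+p(t-h)-2p(t)\}\,dh .$$

Translation is continuous in $L^2$. Hence $\|\kappa_k-w_W\|_2\to0$ as $\delta\to0$, uniformly in $g$.

Applying the same fact to the paths of $u$, with dominated convergence, gives $\int_0^{1-h}E|u(t+h)-u(t)|^2dt\to0$ as $h\to0$. So the right side of (A.7) tends to zero as $\delta\to0$, uniformly in $g$. This proves the first assertion.

Under (2.4), take $\epsilon>0$ and

$$g(h)=\frac1{c_\epsilon\{D(h)+\epsilon\}},\qquad c_\epsilon=\int_0^\delta\frac{dh}{D(h)+\epsilon}.$$

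Then $\iint k^2G\le C\int_0^\delta g^2D\le C/c_\epsilon$. For fixed $\delta$, monotone convergence gives $c_\epsilon\to\infty$ as $\epsilon\downarrow0$. Choose $\epsilon$ with $c_\epsilon\ge1/\delta$, and let $\delta\to0$ in (A.8). ∎

*Proof of Theorem 2.1(i).* Apply Lemma A.2 to the pilot sample and to all $k\in\mathcal K_n$. With probability tending to one, every eligible $k$ satisfies $\|H_{M_k}^{-1}\|\le2\log n$. Any fixed $k$ in the enumeration with $H_{M_k}$ invertible is eligible with probability tending to one. For each such $k$, uniformly in the parameters,

$$Q_n(M_{\hat k})\le Q_n(M_k)+o_P(1). \tag{A.9}$$

Such a $k$ exists by Lemma A.3. It does not depend on $(\beta,\alpha,m)$, and $Q_n(M_k)$ is uniformly bounded.

Condition on the pilot sample, and write $M=M_{\hat k}$ and $V_n=\mathrm{cov}(H_M^{-1}\varphi_M)$. By (A.9), $\|V_n\|\le C$ with probability tending to one. Lemma A.2, applied to the remaining $N$ subjects, gives

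$$\sqrt n(\hat\beta-\beta)=\sqrt n(P_N-E)H_M^{-1}\varphi_M+o_P(1),\qquad\hat V=V_n+o_P(1), \tag{A.10}$$

uniformly. Since $N/n\to1$, uniform root-$n$ consistency follows.

Now let $\sigma>0$. The variable $\varphi_M$ equals $Z^TM^\circ e$ plus a function of $(T,u,\zeta)$. For a unit vector $\xi$, the Cauchy–Schwarz inequality and (A.3) give, for large $n$,

$$\xi^TV_n\xi\ge\sigma^2E|M^\circ ZH_M^{-1}\xi|^2\ge\sigma^2\frac{\{\xi^TE(Z^TM^\circ Z)H_M^{-1}\xi\}^2}{E|Z\xi|^2}\ge\frac{\sigma^2}C .$$

Also $E|H_M^{-1}\varphi_M|^4\lesssim1$. Lyapunov's theorem therefore applies conditionally to (A.10), along any sequence of parameters. This proves uniform asymptotic normality.

*Proof of Theorem 2.1(ii).* Fix the parameters. The operator $\Pi$ is a contraction on $L^2(\nu)$, and continuous functions are dense. Hence $m^\perp$, $\alpha^\perp$ and $\Pi\mu$ tend to zero in $L^2(\nu)$. They are uniformly bounded, and their maxima over the visits of a subject tend to zero in probability.

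By dominated convergence, $A_n\to A$, and so $\hat A\to A$ in probability. In the same way, $Z^TWr\to U^TW\varepsilon$ in mean square, and $\varphi_{M_k}\to U^TM_k^\circ\varepsilon$ in mean square for each fixed $k$. None of this uses (2.4). For invertible $H_{M_k}$ it follows that

$$Q_n(M_k)\to E\big|H_{M_k}^{-1}U^TM_k^\circ\varepsilon-A^{-1}U^TW\varepsilon\big|^2 .$$

Under (2.4), Lemma A.3 makes this limit arbitrarily small. By (A.9), $Q_n(M_{\hat k})\to0$ in probability. Thus, given the pilot sample, $H_M^{-1}\varphi_M-A^{-1}U^TW\varepsilon$ has second moment $o_P(1)$.

Chebyshev's inequality now allows us to replace $H_M^{-1}\varphi_M$ by $A^{-1}U^TW\varepsilon$ in (A.10), and $V_n\to A^{-1}BA^{-1}$ in probability. Adding the pilot subjects to the normalized sum changes it by a centered term of variance $O(1/\log n)$. The central limit theorem gives (2.1). ∎

### A.2 Proof of Corollary 2.1

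We check that $W_0=\Sigma^{-1}$ is regular. Its entries are bounded by $\sigma^{-2}$.

The Mecke formula (Last and Penrose, 2017, Chapter 4) evaluates an expected sum over distinct points of a Poisson process by adding those points to the process and integrating against the intensity. Applied given $(\eta,c^*)$, it yields

$$w_W(t)=\frac{E\{\eta1(c^*\ge t)W_{tt}(T\cup\{t\})\}}{G_1(t)},\qquad v_W(s,t)=\frac{E\{\eta^21(c^*\ge s\vee t)W_{st}(T\cup\{s,t\})\}}{G_1(s)G_1(t)} .$$

The subscripts indicate the entries belonging to the added points.

We have $\|\Sigma_1^{-1}-\Sigma_2^{-1}\|\le\sigma^{-4}\|\Sigma_1-\Sigma_2\|$ whenever $\Sigma_1,\Sigma_2\succeq\sigma^2\mathbf I$. Hence these entries are Lipschitz in $t$ with constant $C(J+2)$. The indicators and $1/G_1$ are bounded and monotone, and $E\{(\eta+\eta^2)(J+2)\}<\infty$. So $\|w_W\|_V$ and $\|v_W\|_V$ are finite.

Finally, $E(\varepsilon\varepsilon^T\mid u,T)=\Sigma$ gives $B=A$, and Theorem 2.1(ii) applies. ∎

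### A.3 Proof of Theorem 2.2

Put $\mathcal I=J(1-1/\tau)$. Fix $z>0$, $p<2\Phi(-z\sqrt{\mathcal I})$ and an integer $n_0$. Let $F$ be the set of parameters at which $P\{\sqrt n|\tilde\beta_n-\beta|>z\}\le p$ for all $n\ge n_0$.

By Scheffé's lemma, the law of the sample is continuous in the parameter in total variation. The probability above is therefore lower semicontinuous, and $F$ is closed. We show that $F$ contains no ball. Baire's theorem, applied to all rational $z,p$ and all $n_0$, then proves the theorem for rational $z$. Monotonicity in $z$ extends it to all $z>0$.

Fix a ball with center $(\beta_0,\alpha_0,m_0)$. Divide $[0,1]$ into $n^3$ equal cells, and define a random continuous function $\xi$ as follows. On the middle fraction $1-n^{-2}$ of each cell, it equals an independent standard normal variable clipped at $\pm2\sqrt{\log n}$. It goes linearly to zero at the ends of the cell.

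For fixed $h$, put $b=1/\log n$, $a=-h/(\tau b\sqrt n)$ and

$$\beta=\beta_0+h/\sqrt n,\qquad m=m_0+b\xi,\qquad\alpha=\alpha_0-hm_0/\sqrt n+a\xi .$$

For large $n$, every realization lies in the ball.

With probability tending to one, the $nJ$ visits fall in the middle parts of distinct cells and meet no clipped value. So the mixture law of the data is within $o(1)$, in total variation, of the law in which the values $\xi(t_{ij})$ are independent standard normal variables.

Under the latter law the subjects are independent. Transform the data of a subject to

$$x_j'=x_j-m_0(t_j)=u_j+b\xi_j,\qquad y_j'=y_j-\alpha_0(t_j)-\beta_0x_j=hx_j'/\sqrt n+a\xi_j+e_j .$$

The law of $(T,x')$ does not depend on $h$. Let $\Omega=\mathrm{cov}(U\mid T)$ and $\Omega_b=\Omega+b^2\mathbf I$. Given $(T,x')$, the vector $y'$ is normal with mean $hg/\sqrt n$ and covariance $\mathbf I+a^2(\mathbf I-b^2\Omega_b^{-1})$, where

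$$g=x'-\tau^{-1}\Omega_b^{-1}x'.$$

Replace this covariance by $\mathbf I$, and call the resulting law of the sample $R_h$. The Kullback–Leibler divergence caused by the replacement is $O(na^4)=o(1)$. Thus $R_h$ is within $o(1)$ of the mixture in total variation.

Since $E\,\mathrm{tr}\,\Omega^{-1}=J\tau$,

$$E|g|^2=E\,\mathrm{tr}(\Omega_b-2\tau^{-1}\mathbf I+\tau^{-2}\Omega_b^{-1})\le\mathcal I+Jb^2 .$$

Take $z'>z$, and let $h_l=2z'l$ for $l=0,\dots,q$. Given all $(T_i,x_i')$, testing $R_{h_l}$ against $R_{h_{l+1}}$ is a normal shift problem. The two error probabilities of any test therefore sum to at least

$$2E\,\Phi\Big\{-z'\Big(n^{-1}\sum_i|g_i|^2\Big)^{1/2}\Big\}\ge2\Phi\big(-z'\sqrt{\mathcal I+Jb^2}\big).$$

The inequality holds because $s\mapsto\Phi(-z'\sqrt s)$ is convex and decreasing.

Apply this to the tests that reject when $\sqrt n(\tilde\beta_n-\beta_0)>h_l+z'$, and sum over $l<q$. We obtain

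$$\max_{0\le l\le q}R_{h_l}\big\{|\sqrt n(\tilde\beta_n-\beta_0)-h_l|>z\big\}\ge\frac{2q}{q+1}\Phi\big(-z'\sqrt{\mathcal I+Jb^2}\big).$$

For $z'$ close to $z$ and $q$ large, the limit of the right side exceeds $p$. For large $n$, one of the mixtures, and hence some parameter in the ball, has error probability greater than $p$. Thus the ball is not contained in $F$. ∎

### A.4 Proof of Theorem 3.1

We have $\hat\beta-\beta=O_P(n^{-1/2})$ and $\hat A\to A$ in probability. The penalty is uniformly $O(\lambda_n^2)$. Hence $\mathcal L(\check\beta)\le\mathcal L(\beta)$ implies that $\check\beta$ is consistent.

With probability tending to one, all entries of $\check\beta_1$ and $\beta_1$ then exceed $a\lambda_n$ in absolute value. On this event the penalty at $\check\beta$ is at least the penalty at $\beta$. The same comparison now gives

$$(\check\beta-\hat\beta)^T\hat A(\check\beta-\hat\beta)\le(\beta-\hat\beta)^T\hat A(\beta-\hat\beta)=O_P(1/n),$$

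so $\check\beta$ is root-$n$ consistent.

In particular, all entries of $\check\beta_2$ are smaller than $\lambda_n$ in absolute value, with probability tending to one. If one of them were nonzero, stationarity would force the corresponding entry of $\hat A(\check\beta-\hat\beta)$ to have absolute value $\lambda_n$. That vector is $O_P(n^{-1/2})$, while $\sqrt n\lambda_n\to\infty$. This proves (i).

The penalty is constant near $\check\beta_1$. Stationarity in the first block, together with $\check\beta_2=0$, therefore gives

$$\hat A_{11}(\check\beta_1-\beta_1)=\{\hat A(\hat\beta-\beta)\}_1$$

with probability tending to one. Under (2.4), $\sqrt n\hat A(\hat\beta-\beta)$ converges in law to $N(0,B)$ by Theorem 2.1(ii). Part (ii) follows. ∎
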